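# Exact Bayes risk and adaptive wavelet estimation for multifractal functions

Claude

*Autonomous unpublished manuscript*

A random function with finite variance is observed in Gaussian white noise of variance $1/n$. We assume that it is scale invariant in law, and make no independence assumption. Apart from a lattice case, we prove that its Bayes risk is $(c+o(1))n^{\theta-1}$, where $\theta$ is read from its scaling function, and that one estimator attains this risk for all such laws at once. The same estimator is asymptotically Bayes for lacunary wavelet series. For multiplicative cascades, we show that the squared error converges to a multifractal measure, and we compute the exact cost of ignoring the location of the wavelet coefficients.

*Keywords:* adaptive estimation; Bayes risk; multifractal analysis; renewal theory; wavelet bases

## 1. Introduction

The theory of wavelet shrinkage is mostly about the sizes of wavelet coefficients. Besov norms do not change when the coefficients of a level are shuffled. Neither do the risks of the usual thresholding and empirical Bayes rules (Donoho and Johnstone 1994; Johnstone and Silverman 2005; Zhang 2005). The standard models for turbulence, network traffic and prices have more structure. They are multifractal, and their large coefficients cluster along branches of the dyadic tree (Arneodo *et al.* 1998; Riedi *et al.* 1999; Bacry and Muzy 2003).

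Gamboa and Loubes (2005) proposed to use the law of a multifractal process as a prior. They took the lacunary series of Jaffard (2000) and bounded the risk of a posterior mode that uses the two parameters of that law. Their paper raises two questions. Can one do as well as the Bayes estimator without knowing the prior? And how much is the location of the large coefficients worth?

We study both questions in the white noise model. Let $(\psi_v)$ be an orthonormal wavelet basis of the centred functions of $L^2([0,1])$, and let $f=\sum_v f_v\psi_v$. We observe

$$y_v=f_v+n^{-1/2}\xi_v, \tag{1.1}$$

where the $\xi_v$ are independent standard Gaussian variables, independent of $f$. We call $n$ the precision. If $f$ has law $P$, the Bayes estimator and the Bayes risk are

$$f^P_n=\mathrm E_P(f\mid y),\qquad R_P(n)=\mathrm E\|f^P_n-f\|^2 .$$

Gamboa and Loubes attach the variance $1/n$ to the coefficients on unnormalized wavelets, so their rate $\log n/n$ is not comparable with the rates below.

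Here is the main result in a special case. Let $X$ be any process with finite variance and stationary increments which is multifractal in the sense of Mandelbrot *et al.* (1997):

$$(X_{t/2}-X_0)_{0\le t\le1}\ \overset{\mathcal L}{=}\ \Omega\,(X_t-X_0)_{0\le t\le 1}, \tag{1.2}$$

with $\Omega>0$ independent of $X$. Suppose that $\log(\Omega/\sqrt2)$ is non-arithmetic. Let $\zeta(p)=-\log_2\mathrm E\,\Omega^p$ be the scaling function, and let $\theta\in(0,1)$ solve $\zeta(2\theta)=1-\theta$. We construct an estimator $\hat f_n$, which does not depend on the law of $X$, such that for $f=X-\int_0^1X$,

$$\lim_{n\to\infty} n^{1-\theta}\,\mathrm E\|\hat f_n-f\|^2=\lim_{n\to\infty} n^{1-\theta}R_P(n).$$

The existence of the limits is part of the statement. Thus the whole prior may be unknown, and not only its hyperparameters. For cascades we also answer the second question: the best estimator that ignores location loses a factor of order $(\log n)^{1-\theta}$, and we find its exact constant.

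The closest results we know are of three kinds. Gloter and Hoffmann (2010) obtained minimax rates over classes of multifractal functions, in some cases up to logarithms. Zhang (2005) and Jiang and Zhang (2013) attain exact constants, but their benchmark is the best coordinatewise rule, which misses the Bayes rate for cascades. Priors on wavelet trees are widely used (Crouse *et al.* 1998; Wainwright *et al.* 2001; Castillo and Ročková 2021; Kekkonen *et al.* 2021), but to our knowledge none has been shown to attain the Bayes risk of an unknown multifractal law.

Our theorem is the multifractal counterpart of universal denoising for stationary sources (Weissman *et al.* 2005; Sivaramakrishnan and Weissman 2008). That theory rests on averaging over translations. Here the risk is carried by a set of dimension less than one and is spread over a growing number of levels, so such averages do not see it. We use instead a renewal inequality for the mutual information, which follows from scale invariance alone.

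Section 2 describes the models. Section 3 studies the Bayes risk and the role of location. The adaptive estimator and the main theorem are in Section 4, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Multifractal wavelet models

We index the dyadic intervals by the set $\mathbb T$ of finite binary words. The empty word is $o$, and the level of $v$ is its length $|v|$. A function is identified with its coefficients in $\ell^2=\ell^2(\mathbb T)$. The zoom of $f$ on the interval $v$ is the sequence

$$S_vf=(f_{vw})_{w\in\mathbb T}.$$

Unless stated otherwise, $f$ has law $P$ and $\sigma^2=\mathrm E\|f\|^2\in(0,\infty)$.

### 2.1. Scale invariant models

The following definition says that $f$ consists of disjoint rescaled copies of itself, in law, and of a sparser remainder.

**Definition 2.1.** The law $P$ is *scale invariant of order* $\theta\in(0,1)$ if there are a measure $\nu$ on $(0,\infty)$ with $\int w^{2\theta}\nu(dw)=1$, and a random set $L\subset\mathbb T\setminus\{o\}$, defined jointly with $f$, with the following properties. No word of $L$ is a prefix of another. For every Borel $F\ge0$ with $F(0)=0$,

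$$\mathrm E\sum_{v\in L}F(S_vf)=\int \mathrm EF(wf)\,\nu(dw). \tag{2.1}$$

If $T$ is the set of words which are not in $L$ and have no prefix in $L$, then for some $q\in(0,\theta)$,

$$\mathrm E\sum_{v\in T}\|S_vf\|^{2q}<\infty. \tag{2.2}$$

We call $P$ *non-arithmetic* if $\nu$ is not carried by a set of the form $\{a^k:k\in\mathbb Z\}$.

The pieces $S_vf$, $v\in L$, may depend on each other and on the remainder in any way. We set

$$m(r)=\int w^{2r}\nu(dw),\qquad \mu=-m'(\theta).$$

Lemma A.2 shows that (2.1) alone forces $m(1)<1$, and that $0<\mu<\infty$. If $L=\{0,1\}$, then (2.2) is automatic, and $\theta$ exists as soon as $\nu$ has mass greater than one.

#### 2.1.1. Multifractal processes

Let $X$ have stationary increments and satisfy (1.2), and let $f=X-\int_0^1X$. In the Haar basis, both $S_0f$ and $S_1f$ have the law of $2^{-1/2}\Omega f$. So $P$ is scale invariant, with $L=\{0,1\}$ and with $\nu$ equal to twice the law of $\Omega/\sqrt2$. The equation $m(\theta)=1$ reads $\zeta(2\theta)=1-\theta$.

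An important case is *Brownian motion in multifractal time*, $X_t=B(\tau_t)$. Here $\tau$ is a continuous non-decreasing process, independent of the Brownian motion $B$, with $\tau_0=0$ and $0<\mathrm E\tau_1<\infty$. It has stationary increments and satisfies (1.2) with $\Omega^2$ in place of $\Omega$. The exactly scale invariant multifractal random walks of Bacry and Muzy (2003) are of this form.

#### 2.1.2. Cascades

We call $P$ a *cascade* if $f$ can be realized so that

$$(S_0f,S_1f)=(W_0g_0,W_1g_1), \tag{2.3}$$

where $g_0$, $g_1$ and $(W_0,W_1)$ are independent, each $g_i$ has law $P$, $W_i\ge0$, and $\mathrm P(W_0>0)+\mathrm P(W_1>0)>1$. The root coefficient $f_o$ may depend on all these variables. Again $L=\{0,1\}$. This covers the wavelet cascades of Arneodo *et al.* (1998). In the Haar basis, it covers the primitives of Mandelbrot measures with finite variance, and of the traffic model of Riedi *et al.* (1999) with identically distributed multipliers.

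#### 2.1.3. Hidden Markov cascades

Give each node a state in a finite set, the root having state $a_0$. A node $v$ draws a variable $Z_v$, weights $W_{v0},W_{v1}\ge0$ and the states of its children. The law of this draw depends only on the state of $v$, and has finite second moments. Let $f_v$ be $Z_v$ times the product of the weights from the root to $v$.

Let $\mathsf M_{ab}(r)$ be the expected sum of the $W_{vi}^{2r}$ over the children in state $b$, with non-zero weight, of a node in state $a$. Assume that this matrix is irreducible, with spectral radius above one at $r=0$ and below one at $r=1$. Let $\theta$ be the point where the radius is one.

Take for $L$ the first returns to the state $a_0$. Then (2.1) is the branching property, and $m(\theta)=1$ expresses the recurrence of the chain obtained by tilting $\mathsf M(\theta)$ with its Perron vector. If the column $a_0$ is replaced by zeros, the spectral radius falls below one at $\theta$, hence also at some $q<\theta$. This gives (2.2).

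### 2.2. Exchangeable models

In the Bernoulli constrained model of Gamboa and Loubes (2005), with parameters $\alpha,\eta\in(0,1)$, the levels are independent. At level $j$, a uniformly chosen set of $\lfloor2^{\eta j}\rfloor$ coefficients takes the value $2^{-(\alpha+1/2)j}$, and the others vanish. This law belongs to a second class.

**Definition 2.2.** The law $P$ is *exchangeable of order* $\theta\in(0,1)$ if it is invariant under permutations within levels, if $\mathrm E\sum_v|f_v|^{2r}<\infty$ for all $r\in(\theta,1)$, and if $\mathrm E\sum_v2^{\beta|v|}f_v^2<\infty$ for some $\beta>0$.

The Bernoulli constrained model has order $\theta=\eta/(2\alpha+1)$. So does its Gaussian extension, when the standard deviations of the non-zero coefficients are at most a constant times their means.

## 3. Bayesian estimation

### 3.1. The Bayes risk

Let $I(s)$ be the mutual information between $f$ and the data (1.1) at precision $s$, and put

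$$\Delta(s)=I(s)-\int I(sw^2)\,\nu(dw).$$

**Theorem 3.1.** *Let $P$ be scale invariant of order $\theta$. Then $R_P(n)=O(n^{\theta-1})$. If $P$ is non-arithmetic, then*

$$\lim_{n\to\infty}n^{1-\theta}R_P(n)=c_P:=\frac{2\theta}{\mu}\int_0^\infty\Delta(s)\,s^{-\theta-1}\,ds, \tag{3.1}$$

*and the integral converges absolutely. In that case $c_P>0$ if $P$ is a cascade other than a point mass, or comes from Brownian motion in multifractal time.*

**Remark 3.1.** In Section 2.1.1, let $d(h)=\inf_p\{ph-\zeta(p)+1\}$ be the Legendre spectrum. Then $d(h)\le\theta(2h+1)$, with equality at $h=\zeta'(2\theta)$. Hence $1-\theta=\min_{h>-1/2}\{1-d(h)/(2h+1)\}$. This is the expression found by Gloter and Hoffmann (2010) for the minimax exponent.

### 3.2. The role of location

Let $P$ be a cascade. We iterate (2.3), drawing each decomposition from its conditional law given the function being decomposed. This gives $S_vf=A_vg_v$, where $g_v$ has law $P$ and $A_v$ is the product of the weights from the root to $v$. By induction, after any fixed finite sequence of splits, the pairs of weights and the terminal functions $g_v$ are independent.

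Since $\mu>0$ and $W_i\in L^2$, the martingale limits

$$M(u)=\lim_{j\to\infty}\sum_{|w|=j}A_{uw}^{2\theta}$$

exist in $L^1$ (Biggins 1977). They define a Mandelbrot measure of dimension $\theta\mu/\log2$ (Kahane and Peyrière 1976; Liu and Rouault 1997). By Jensen's inequality, this dimension is less than one unless $\nu$ is a point mass. The next theorem shows that the estimation error lives on this singular measure.

**Theorem 3.2.** *Let $P$ be a non-arithmetic cascade. Let $\tilde f_n$ be $f_n^P$, or any estimator with $\mathrm E\|\tilde f_n-f^P_n\|^2=o(n^{\theta-1})$. Then, for every $u\in\mathbb T$,*

$$n^{1-\theta}\|S_u(\tilde f_n-f)\|^2\longrightarrow c_P\,M(u)\qquad\text{in }L^1 .$$

Call an estimator *blind* if it commutes with permutations of the coefficients within each level. Coordinatewise rules are blind, even when they are tuned on the histogram of the data at each level. So is the estimator of Gamboa and Loubes. Let $R^{\rm bl}_P(n)$ be the infimum of $\mathrm E\|\tilde f-f\|^2$ over all blind estimators, which may depend on $P$.

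**Theorem 3.3.** *Let $P$ be a non-arithmetic cascade, and let $\gamma=\mu^{-1}\log2-\theta>0$. Then*

$$R^{\rm bl}_P(n)\sim\frac{\mathrm E|f_o|^{2\theta}}{\mu(1-\theta)}\left(\frac{2\gamma\log n}{n}\right)^{1-\theta}.$$

The constant is positive, because $\mathrm Ef_o^2=(1-m(1))\sigma^2$.

## 4. Adaptive estimation

### 4.1. A universal prior

Let $\pi$ be the probability on $\mathbb Z$ proportional to $(1+|k|)^{-4}$. Given a law $\kappa$ on $\ell^2$ and a mesh $\lambda>0$, define a law $Q_{\kappa,\lambda}$ by the following recursive procedure. First draw $k$ from $\pi$.

- With probability $2/3$, draw $g$ from $\kappa$ and return $\lambda kg$.
- With probability $1/3$, return the sequence $x$ with $x_o=\lambda k$, where $S_0x$ and $S_1x$ come from two independent runs of the procedure.

The branching is subcritical, so the procedure stops. The second moment of $Q_{\kappa,\lambda}$ is at most $C\lambda^2(1+\mathrm E_\kappa\|g\|^2)$. This is a tree mixture of the kind used in universal coding (Willems *et al.* 1995), with a dictionary $\kappa$ of shapes at its leaves.

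Let $\kappa_1=\delta_0,\kappa_2,\dots$ enumerate the laws with finitely many atoms and rational masses, whose atoms are finitely supported rational sequences. Let $\Pi^{\rm tree}$ be the probability proportional to

$$\sum_{i,b\ge1}\frac{2^{-i-b}}{1+\mathrm E_{\kappa_i}\|g\|^2}\;Q_{\kappa_i,2^{-b}} .$$

A second law $\Pi^{\rm hist}$ serves for exchangeable models. Draw $b,d\ge1$ with probability $2^{-b-d}$, and then $d$ triples $(j,N,k)$ whose entries are independent with law $\pi$. Each triple asks for $N$ coefficients equal to $k2^{-b}$ at level $j$. If all the requests can be met on distinct positions, choose the positions uniformly and put zeros elsewhere. Otherwise return $0$.

Our prior is $\Pi=\frac12(\Pi^{\rm tree}+\Pi^{\rm hist})$. It has a finite second moment and an atom at $0$, and it does not depend on $n$.

### 4.2. The estimator

Let $n\ge8$, $\varepsilon_n=(\log n)^{-2}$ and $n'=(1-\varepsilon_n)n$. By simulating Brownian bridges, embed the data in a process $Y_s=sf+B_s$, $0\le s\le n$. Here $Y_n=ny$, and the coordinates of $B$ are independent Brownian motions. Let $f_s^\Pi$ be the posterior mean under $\Pi$ given $Y_s$. Form the averages

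$$e_k=\frac{2^k}{n'}\int_{(1-2^{-k})n'}^{n'}f^\Pi_s\,ds,\qquad 1\le k\le\log_2n .$$

Project the unused data $(Y_n-Y_{n'})/(n-n')$ orthogonally on the linear span of the $e_k$. Finally, let $\hat f_n$ be the average of this projection over the simulated bridges.

Averaging over the precision is the progressive mixture device (Yang and Barron 1999), and the projection is linear aggregation (Nemirovski 2000).

Write $D_s(P\|Q)$ for the relative entropy between the laws of the data at precision $s$ under the priors $P$ and $Q$.

**Proposition 4.1.** *For every law $P$ with a finite second moment and every $1\le k\le\log_2n$,*

$$\mathrm E\|\hat f_n-f\|^2\le R_P\big((1-2^{-k})n'\big)+\frac{2^{k+1}}{n'}D_n(P\|\Pi)+\frac{2(\log n)^3}{n}.$$

The following theorem is our main result.

**Theorem 4.2.** *Let $P$ be scale invariant, of any order $\theta$. Then $D_n(P\|\Pi)=o(n^\theta)$ and, for every $\delta\in(0,1)$,*

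$$\mathrm E\|\hat f_n-f\|^2\le R_P((1-\delta)n)+o(n^{\theta-1}). \tag{4.1}$$

*If $P$ is non-arithmetic, then*

$$\mathrm E\|\hat f_n-f^P_n\|^2=o(n^{\theta-1})\qquad\text{and}\qquad n^{1-\theta}\,\mathrm E\|\hat f_n-f\|^2\to c_P .$$

In particular, the ratio of the risk of $\hat f_n$ to the Bayes risk tends to one whenever $c_P>0$, and Theorem 3.2 applies to $\hat f_n$.

The same estimator solves the adaptation problem for the prior of Gamboa and Loubes in model (1.1). This part is close in spirit to Zhang (2005).

**Theorem 4.3.** *Let $P$ be exchangeable of order $\theta$. Then, for some $\epsilon>0$,*

$$\mathrm E\|\hat f_n-f\|^2\le R_P((1-3\varepsilon_n)n)+O(n^{\theta-1-\epsilon}).$$

*In the Bernoulli constrained model, $\mathrm E\|\hat f_n-f\|^2/R_P(n)\to1$ for all $\alpha,\eta\in(0,1)$.*

**Remark 4.1.** The estimator keeps the classical guarantees. If a fixed function satisfies $\#\{v:\|S_vf\|>t\}\le At^{-2\theta}$ for all $t>0$, then the risk at $f$ is at most $C_\theta An^{\theta-1}+C(\log n)^3/n$. Balls of $B^\beta_{p,\infty}$ with $\beta>(1/p-1/2)^+$ satisfy this condition with $\theta=1/(2\beta+1)$ (Cohen *et al.* 2001). So $\hat f_n$ attains the minimax rate on all of them.

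## 5. Concluding remarks

Scale invariance plays the part that stationarity plays for time series. It gives an information rate $\lim n^{-\theta}I(n)$, and it allows the Bayes rule to be learnt from one noisy path.

The results have four limits. First, we give no speed of convergence in Theorem 4.2, and the mixture over all dictionaries is not meant as a practical algorithm. Second, $c_P$ can vanish, as it does for a deterministic self-similar function. The theorem then gives only a risk $o(n^{\theta-1})$. Third, for arithmetic laws we obtain (4.1), which allows the loss of an arbitrarily small fraction of the data. Finally, the proofs use Gaussian noise, quadratic loss and a basis fixed in advance.

## Appendix

### A.1. Technical lemmas

Since noise can be added to the data, $R_P(s)$ is non-increasing and $D_s(P\|Q)$ is non-decreasing in $s$. If $Q\ge wQ'$ as measures and $(f,f')$ is a coupling of $P$ and $Q'$, the convexity of relative entropy gives

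$$D_s(P\|Q)\le\log\frac1w+D_s(P\|Q')\le\log\frac1w+\frac s2\,\mathrm E\|f-f'\|^2. \tag{A.1}$$

**Lemma A.1.** *If $P$ and $Q$ are laws on $\ell^2$ with finite second moments, then*

$$I(n)=\frac12\int_0^nR_P(s)\,ds,\qquad \int_0^n\mathrm E_P\|f^Q_s-f^P_s\|^2\,ds\le2D_n(P\|Q).$$

*In particular, $I$ is non-decreasing, concave and $\sigma^2/2$-Lipschitz.*

**Proof.** In finite dimension, the first relation is due to Guo *et al.* (2005), and the second holds with equality (Verdú 2010). Apply them to the levels $|v|\le j$ and let $j\to\infty$. The mutual informations converge to $I(n)$. The Bayes risks converge to $R_P(s)$ by martingale and dominated convergence.

The relative entropies are at most $D_n(P\|Q)$. By the Cameron–Martin theorem, the laws of the data under $P$ and $Q$ are equivalent. So each coordinate of both posterior means converges almost surely under $P$, and Fatou's lemma applies. □

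**Lemma A.2.** *Relation (2.1) implies $m(1)<1$. If $P$ is scale invariant, then $m(q)<\infty$, $m<1$ on $(\theta,1]$, and $0<\mu<\infty$.*

**Proof.** Taking $F=\|\cdot\|^2$ gives $(1-m(1))\sigma^2=\mathrm E\sum_{v\in T}f_v^2$. Let $j$ be the first level at which $f$ is not almost surely zero. By (2.1), every $S_vf$ with $v\in L$ vanishes at the levels smaller than $j$. As $o\notin L$, the non-zero coefficients of $f$ at level $j$ lie in $T$. Hence $m(1)<1$.

Every word of $L$ has its parent in $T$. So $m(q)\mathrm E\|f\|^{2q}$ is at most twice the quantity in (2.2). The other claims follow from the convexity of $m$ and from $m(\theta)=1$. □

We next fix the renewal notation. For a function $G$ on $(0,\infty)$, set

$$\mathcal VG(s)=\int G(sw^2)\,\nu(dw),\qquad G^\flat(t)=e^{-\theta t}G(e^t).$$

If $|G(s)|\le Cs$, then $|\mathcal V^jG(s)|\le C\,m(1)^js$. The image of $w^{2\theta}\nu(dw)$ under $w\mapsto-\log w^2$ is a probability on $\mathbb R$ with mean $\mu$. Let $U$ be its renewal measure. Then

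$$\Big(\sum_{j\ge0}\mathcal V^jG\Big)^\flat=U*G^\flat. \tag{A.2}$$

We use three facts of renewal theory on the line (Feller 1971, Chapter XI).

- The quantity $u_0=\sup_tU([t,t+1])$ is finite.
- Blackwell's theorem gives $\liminf_{t\to\infty}U([t,t+a])\ge a/\mu$. This holds for all $a>0$ in the non-arithmetic case, and for $a$ equal to the span otherwise.
- In the non-arithmetic case, $U*z(t)\to\mu^{-1}\int z$ as $t\to\infty$, for every directly Riemann integrable $z$.

The next lemma contains the coding argument. Fix a law $\kappa$ on $\ell^2$ and $\lambda\in[1,2]$, and set

$$\Gamma(x)=D_1(\delta_x\|Q_{\kappa,\lambda}),\qquad \Gamma_0=\log\frac3{2\pi(0)},\qquad\tilde\Gamma=(\Gamma-\Gamma_0)^+,\qquad\Lambda(s)=\mathrm E\tilde\Gamma(\sqrt sf).$$

The chain rule for relative entropy gives

$$I(s)+D_s(P\|Q_{\kappa,\lambda/\sqrt s})=\mathrm E\Gamma(\sqrt sf)\le\Gamma_0+\Lambda(s). \tag{A.3}$$

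**Lemma A.3.** (i) *We have $\tilde\Gamma(x)\le\|x\|^2/2$. Let $L\subset\mathbb T\setminus\{o\}$ be a set, possibly empty, in which no word is a prefix of another, and define $T$ as in Definition 2.1. If $\|x\|>1$, then for an absolute constant $C$,*

$$\Gamma(x)\le\sum_{v\in L}\tilde\Gamma(S_vx)+C\sum_{v\in T:\ \|S_vx\|>1}\log(2+\|S_vx\|).$$

(ii) *Let $P$ be scale invariant and $1\le K\le\infty$. Suppose that $\kappa$ is the law of some $f'$ with $\mathrm E\|f-f'\|^2\le1/K$. Then*

$$\Lambda(s)\le\mathcal V\Lambda(s)+Cs^q\quad(s>0),\qquad\Lambda(s)\le I(s)+Cs^q\quad(0<s\le K), \tag{A.4}$$

*where $C$ does not depend on $K$, $\kappa$ or $\lambda$.*

**Proof.** (i) The law $Q=Q_{\kappa,\lambda}$ gives mass at least $e^{-\Gamma_0}$ to $0$, so (A.1) yields the first bound. Also $Q\ge\frac13\pi(k)\,\delta_{\lambda k}\otimes Q\otimes Q$ for every $k$. Taking $k$ nearest to $x_o/\lambda$, we obtain

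$$\Gamma(x)\le C\log(2+|x_o|)+\Gamma(S_0x)+\Gamma(S_1x). \tag{A.5}$$

The set $T'=\{v\in T:\|S_vx\|>1\}$ is a finite tree containing $o$. Apply (A.5) at each of its nodes. This leaves the terms $\Gamma(S_vx)$ for the $|T'|+1$ children of nodes of $T'$ that lie outside $T'$. If such a child is in $L$, its term is at most $\Gamma_0+\tilde\Gamma(S_vx)$. Otherwise $\|S_vx\|\le1$, and its term is at most $\Gamma_0+1/2$. This proves (i).

(ii) By (i), for every $x$,

$$\tilde\Gamma(x)\le\sum_{v\in L}\tilde\Gamma(S_vx)+C_q\sum_{v\in T}\|S_vx\|^{2q}.$$

Put $x=\sqrt sf$ and take expectations. As $\tilde\Gamma(0)=0$, relations (2.1) and (2.2) give the first inequality in (A.4).

For $s\le1$, the second one follows from $\Lambda(s)\le\sigma^2s/2$. For $1\le s\le K$, let $k=\lfloor\sqrt s/\lambda\rfloor$. The law $Q$ dominates $\frac23\pi(k)$ times the law of $\lambda kf'$, and

$$\mathrm E\|\sqrt sf-\lambda kf'\|^2\le8\sigma^2+2 .$$

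By (A.1) and the equality in (A.3), $\Lambda(s)\le\mathrm E\Gamma(\sqrt sf)\le I(s)+C\log(2+s)$. □

Lemma A.3 bounds $\Delta$ only from above. The positivity of $I$ turns this into a two-sided bound.

**Lemma A.4.** *If $P$ is scale invariant, then $I^\flat$ is bounded, $\Delta^\flat$ is integrable, and $I^\flat=U*\Delta^\flat$.*

**Proof.** Apply Lemma A.3 with $\kappa=P$, $K=\infty$ and $\lambda=1$. By (A.3) and (A.4),

$$I(s)\le\Gamma_0+\mathcal V\Lambda(s)+Cs^q\le\Gamma_0+\mathcal VI(s)+C(1+m(q))s^q .$$

So $\Delta(s)\le Cs^q$ for $s\ge1$, while $|\Delta(s)|\le\sigma^2s/2$ for all $s$.

Put $z=\Delta^\flat$. Since $\mathcal V^jI\to0$, we have $I=\sum_j\mathcal V^j\Delta$, and the series converges absolutely. Thus $I^\flat=U*z^+-U*z^-$. The function $z^+$ decays exponentially at both ends, so $U*z^+$ is bounded. As $I^\flat\ge0$, both $I^\flat$ and $U*z^-$ are bounded. Finally,

$$\int_t^{t+a}U*z^-=\int z^-(x)\,U([t-x,t-x+a])\,dx .$$

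Let $t\to\infty$. Blackwell's theorem and Fatou's lemma give $\int z^-<\infty$. □

### A.2. Proofs

**Proof of Theorem 3.1.** By Lemmas A.1 and A.4, $R_P(n)\le2I(n)/n=O(n^{\theta-1})$.

Let $P$ be non-arithmetic. We use the smoothing device of Goldie (1991). For $a\in(0,1)$, the function $t\mapsto a^{-1}\int_t^{t+a}\Delta^\flat$ is directly Riemann integrable, because $\Delta^\flat$ is integrable. Hence

$$\frac1a\int_t^{t+a}I^\flat\longrightarrow\frac1\mu\int\Delta^\flat=\frac{c_P}{2\theta}.$$

As $I$ is non-decreasing, the left side lies between $e^{-\theta a}I^\flat(t)$ and $e^{\theta a}I^\flat(t+a)$. Letting $a\to0$ gives

$$n^{-\theta}I(n)\to c_P/(2\theta). \tag{A.6}$$

Since $R_P$ is non-increasing,

$$I((1+\delta)n)-I(n)\le\tfrac12\delta nR_P(n)\le I(n)-I((1-\delta)n).$$

Dividing by $\delta n^\theta$, and letting $n\to\infty$ and then $\delta\to0$, proves (3.1).

For positivity, it suffices to find a Lipschitz function $J\not\equiv0$ with $0\le J\le I$ and $J\ge\mathcal VJ$. Indeed, we then have $J=\sum_j\mathcal V^j(J-\mathcal VJ)$. So the continuous function $J-\mathcal VJ\ge0$ is positive on some interval. By (A.2) and Blackwell's theorem, $\liminf n^{-\theta}J(n)>0$.

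Conditioning on a variable which is independent of the data given $f$ can only decrease the mutual information. For a cascade, condition on $(W_0,W_1)$. The two halves become independent, so their informations add up and $I(s)\ge\mathrm E\{I(sW_0^2)+I(sW_1^2)\}$. We may take $J=I$.

For $X=B\circ\tau$, let $J(s)$ be the mutual information conditional on $\tau$. It is not identically zero, since $f$ is not a function of $\tau$. Given $\tau$, the halves $S_0f$ and $S_1f$ are independent. By Brownian scaling and the assumptions on $\tau$, each has conditional information $\mathrm EJ(s\Omega^2/2)$ with its own half of the data. So $J\ge\mathcal VJ$. □

**Proof of Theorem 3.2.** We use a law of large numbers along a stopping line, as in Nerman (1981). Fix $K\ge1$ and let $n>K$. Let $\mathcal L$ consist of the first word $v$ on each ray with $nA_v^2\le K$. Let $N$ be the number of strict prefixes of these words. By (A.2),

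$$\mathrm EN\le\sum_j\mathcal V^j1_{(K,\infty)}(n)\le C(n/K)^\theta,$$

and $|\mathcal L|=N+1\le2N$.

Let $\mathcal G$ be generated by $\mathcal L$ and the weights down to $\mathcal L$. Given $\mathcal G$, the $g_v$, $v\in\mathcal L$, are independent with law $P$. Also $M(v)=A_v^{2\theta}Z_v$, where the $Z_v$ are conditionally independent copies of $M(o)$. In particular, $\mathrm E\sum_{\mathcal L}A_v^{2\theta}=1$. Terms with $A_v=0$ vanish and are omitted below.

The words with $nA_v^2\le\sqrt K$ contribute at most $2(\sqrt K/n)^\theta\mathrm EN\le CK^{-\theta/2}$ to this last expectation. So, for every bounded function $\chi$ with a limit at infinity,

$$\lim_{K\to\infty}\ \sup_{n>K}\ \mathrm E\sum_{v\in\mathcal L}A_v^{2\theta}\,|\chi(nA_v^2)-\chi(\infty)|=0. \tag{A.7}$$

Call a quantity *negligible* if it tends to zero when $n\to\infty$ and then $K\to\infty$.

Define an oracle $f^*$ as follows. At the $N$ prefixes, $f^*_v=y_v$. For $v\in\mathcal L$, $S_vf^*=\mathrm E(S_vf\mid S_vy,\mathcal G)$. With $r(s)=s^{1-\theta}R_P(s)$,

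$$n^{1-\theta}\mathrm E\|f^*-f\|^2=n^{-\theta}\mathrm EN+\mathrm E\sum_{\mathcal L}A_v^{2\theta}r(nA_v^2).$$

By (A.7), this differs from $c_P$ by a negligible amount.

Let $R^{\mathcal G}(s)$ and $I^{\mathcal G}(s)$ be the Bayes risk and the mutual information at precision $s$ when $\mathcal G$ is known. As in the previous proof, $\mathrm E\sum_{\mathcal L}I(sA_v^2)\le I^{\mathcal G}(s)\le I(s)$. Lemma A.1, applied conditionally, gives

$$\tfrac12\delta nR^{\mathcal G}(n)\ge\mathrm E\sum_{\mathcal L}I((1+\delta)nA_v^2)-I(n).$$

Use (A.6) and (A.7), and then let $\delta\to0$. Since also $R^{\mathcal G}\le R_P$, we find that $n^{1-\theta}R^{\mathcal G}(n)-c_P$ is negligible.

By Pythagoras' theorem, the mean squared distances from $f^*$ and from $f_n^P$ to $\mathrm E(f\mid y,\mathcal G)$ are their risks minus $R^{\mathcal G}(n)$. So $n^{1-\theta}\mathrm E\|\tilde f_n-f^*\|^2$ is negligible. By the Cauchy–Schwarz inequality, we may replace $\tilde f_n$ by $f^*$.

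Up to terms that are negligible in $L^1$,

$$n^{1-\theta}\|S_u(f^*-f)\|^2=\sum A_v^{2\theta}X_v,\qquad M(u)=\sum A_v^{2\theta}Z_v .$$

Both sums run over the words of $\mathcal L$ that begin with $u$, and

$$X_v=(nA_v^2)^{1-\theta}\|g_v-\mathrm E(g_v\mid S_vy,\mathcal G)\|^2 .$$

Indeed, the $N$ prefixes contribute $O(K^{-\theta})$, and a word of $\mathcal L$ that is a strict prefix of $u$ contributes $O((K/n)^\theta)$.

Given $\mathcal G$, the $X_v$ are independent with means $r(nA_v^2)$. For fixed $K$, their conditional laws form a uniformly integrable family, since

$$X_v\le2K\{\|g_v\|^2+\mathrm E(\|g_v\|^2\mid S_vy,\mathcal G)\}.$$

The weights $A_v^{2\theta}$ are at most $(K/n)^\theta$, and their sum has mean at most one. Truncating the $X_v$ and computing a conditional variance therefore shows that $\sum A_v^{2\theta}(X_v-r(nA_v^2))\to0$ in $L^1$. In the same way, $\sum A_v^{2\theta}(Z_v-1)\to0$ in $L^1$. We conclude by (A.7) with $\chi=r$. □

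**Proof of Theorem 3.3.** Put $x=\sqrt nf$ and $N=\#\{v:|x_v|>1\}$. Fix a small $\delta>0$, and let $\mathcal J$ be the set of levels $j$ with $|j\mu/\log n-1|\le\delta$.

*Step 1: counting coefficients.* For $G\ge0$ with $G(0)=0$, we have $\mathrm E\sum_{|v|=j}G(x_v^2)=\mathcal V^j\bar G(n)$, where $\bar G(s)=\mathrm EG(sf_o^2)$. So (A.2) gives $\mathrm EN=O(n^\theta)$.

The function $t\mapsto e^{(1-\theta)t}\mathrm E(f_o^2;f_o^2\le e^{-t})$ is almost everywhere continuous and decays exponentially at both ends. Its integral is $\mathrm E|f_o|^{2\theta}/(1-\theta)$. By the renewal theorem, as $n/u\to\infty$,

$$B(u):=\mathrm E\sum_vx_v^21_{\{x_v^2\le u\}}\sim\frac{\mathrm E|f_o|^{2\theta}}{\mu(1-\theta)}\,n^\theta u^{1-\theta}. \tag{A.8}$$

Next, $\mathrm E\sum_{|v|=j}\min(1,x_v^2)\le Cn^rm(r)^j$ for $r\in(0,1)$, and $\log m(r)=-\mu(r-\theta)+O((r-\theta)^2)$. Take $r$ slightly larger than $\theta$ for the levels above $\mathcal J$, and slightly smaller for those below. For some $\epsilon>0$, we obtain

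$$\sum_{j\notin\mathcal J}(1+j)\,\mathrm E\sum_{|v|=j}\min(1,x_v^2)=O(n^{\theta-\epsilon}). \tag{A.9}$$

Finally, fix $p\in(1,2]$ with $p\theta<1$, and $r\in(\theta,1/p)$. Let $Z_j=\sum_{|v|\le j}|f_v|^{2r}$. Then $\mathrm EZ_\infty<\infty$, since $m(r)<1$. By (2.3) and the inequality $(a+b)^p\le a^p+b^p+2(ab)^{p/2}$,

$$\mathrm E(Z_{j+1}-|f_o|^{2r})^p\le m(rp)\{\mathrm EZ_j^p+(\mathrm EZ_\infty)^p\}.$$

Thus $\|Z_{j+1}\|_{L^p}\le C+m(rp)^{1/p}\|Z_j\|_{L^p}$, and $Z_\infty\in L^p$. As $N\le n^rZ_\infty$, taking $r$ close to $\theta$ gives

$$\mathrm E(N;N>n^{\theta+\delta})\le Cn^{rp-(\theta+\delta)(p-1)}=O(n^{\theta-\epsilon}), \tag{A.10}$$

after decreasing $\epsilon$ if necessary.

*Step 2: upper bound.* At unit noise, the risk of hard thresholding at $t\ge1$ for a coefficient $x_v$ is at most

$$x_v^21_{\{|x_v|\le(1+\delta)t\}}+C_\delta1_{\{|x_v|>1\}}+\mathrm E(\xi^2;|\xi|>t-1),$$

where $\xi$ is standard Gaussian. At levels $j\notin\mathcal J$, take $t=1+2\sqrt j$. By (A.9), these levels contribute $o(n^\theta)$.

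On $\mathcal J$, take $t^2=2\gamma_+\log n$, where $\gamma_+=(1+2\delta)\mu^{-1}\log2-\theta$. The last term is then $n^{-\gamma_++o(1)}$, and its sum over the coefficients of these levels is $o(n^\theta)$. This estimator is blind, so

$$nR^{\rm bl}_P(n)\le B(2(1+\delta)^2\gamma_+\log n)+O(n^\theta).$$

*Step 3: lower bound.* We hide each moderate coefficient among many small ones, as in the sparse lower bounds of Donoho and Johnstone (1994). Let $\gamma_-=(1-\delta)\mu^{-1}\log2-\theta-3\delta>0$ and $H=\lceil n^{\gamma_-+\delta}\rceil$.

Fix $x$ with $N\le n^{\theta+\delta}$. Call $v$ *marked* if $|v|\in\mathcal J$ and $1<x_v^2\le2\gamma_-\log n$. For large $n$, each level in $\mathcal J$ has at least $N(H+1)$ positions. So we can attach to the marked words disjoint sets $G_v$, each consisting of $H$ positions $w$ at level $|v|$ with $|x_w|\le1$.

Independently for each marked $v$, exchange $x_v$ with $x_w$, where $w$ is uniform on $G_v$. This does not change the risk of a blind estimator. Its risk at $x$ is therefore at least the Bayes risk of this product prior. If $(p_w)$ is the posterior law of the chosen position in $G_v$, that group contributes at least

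$$(|x_v|-1)^2\,\mathrm E\sum_wp_w(1-p_w)\ge(|x_v|-1)^2\,(1-\mathrm E\max_wp_w).$$

Here $\mathrm E\max_wp_w$ is the best probability of identifying the position. On $G_v\cup\{v\}$, the $H$ possible mean vectors lie within distance $d=\sqrt{2\gamma_-\log n}+2$ of the vector equal to $x$ on $G_v$ and to $0$ at $v$. Let $\mathrm P_w$ and $\mathrm P_*$ be the corresponding Gaussian laws. For any event $E$ and any $a>0$,

$$\mathrm P_w(E)\le e^{d^2/2+da}\,\mathrm P_*(E)+\mathrm P(\xi>a).$$

Average this over the $H$ disjoint decision regions, with $a=(\log n)^{1/4}$. We get $\mathrm E\max_wp_w\le n^{-\delta+o(1)}+\mathrm P(\xi>a)$, which tends to zero uniformly in $x$.

Now integrate over $x$, and use $(|x_v|-1)^2\ge(1-\delta)x_v^2-1/\delta$. By (A.9), (A.10) and $B(1)+\mathrm EN=O(n^\theta)$,

$$nR^{\rm bl}_P(n)\ge(1-\delta-o(1))\,B(2\gamma_-\log n)-O(n^\theta).$$

The theorem follows from (A.8) on letting $\delta\to0$. □

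**Proof of Proposition 4.1.** Since $\Pi$ has an atom at $0$, $D_n(P\|\Pi)$ is finite, and the $e_k$ are well defined by Lemma A.1. The unused data equal $f+(n-n')^{-1/2}\xi'$, where $\xi'$ is a white noise independent of $f$ and of the span $V$ of the $e_k$. The risk of the projection is therefore

$$\mathrm E\operatorname{dist}(f,V)^2+\frac{\mathrm E\dim V}{n-n'}\le\mathrm E\|e_k-f\|^2+\frac{2(\log n)^3}n .$$

Averaging over the bridges does not increase it. By Jensen's inequality, $\mathrm E\|e_k-f\|^2$ is at most the average of

$$\mathrm E\|f_s^\Pi-f\|^2=R_P(s)+\mathrm E\|f^\Pi_s-f^P_s\|^2$$

over $(1-2^{-k})n'\le s\le n'$. Lemma A.1 and the monotonicity of $R_P$ finish the proof. □

**Proof of Theorem 4.2.** Fix $K\in[1,\infty)$. The laws $\kappa_i$ are dense for the quadratic Wasserstein distance. So one of them, say $\kappa$, satisfies the assumption of Lemma A.3(ii).

For $\lambda\in[1,2]$, let $\rho=\Lambda-I$ and $\rho_K=\rho^+1_{(K,\infty)}$. By (A.4),

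$$\rho(s)\le\rho_K(s)+Cs^q,\qquad\rho(s)\le\mathcal V\rho(s)+Cs^q-\Delta(s).$$

It follows that $\rho_K\le\mathcal V\rho_K+G_K$, where

$$G_K(s)=\{C(1+m(q))s^q+|\Delta(s)|\}\,1_{\{s>K\}} .$$

Since $\rho_K(s)\le\sigma^2s/2$, iteration gives $\rho_K\le\sum_j\mathcal V^jG_K$. The function $G_K$ does not depend on $\lambda$. By Lemma A.4,

$$\omega(K):=\int G_K^\flat\longrightarrow0\qquad\text{as }K\to\infty .$$

Given $n$, choose $b$ with $n\le4^b<4n$. The integral of $U*G_K^\flat$ over any interval of length one is at most $u_0\,\omega(K)$. By (A.2), there is some $s\in[4^b,e4^b]$ with

$$\sum_j\mathcal V^jG_K(s)\le u_0\,\omega(K)\,s^\theta .$$

Now take $\lambda=2^{-b}\sqrt s\in[1,2]$. By (A.3),

$$D_n(P\|Q_{\kappa,2^{-b}})\le D_s(P\|Q_{\kappa,2^{-b}})\le\Gamma_0+\rho(s)\le\Gamma_0+Cs^q+u_0\,\omega(K)\,s^\theta .$$

The weight of $Q_{\kappa,2^{-b}}$ in $\Pi$ is at least $2^{-b}$ times a constant depending on $\kappa$. By (A.1),

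$$\limsup_{n\to\infty}n^{-\theta}D_n(P\|\Pi)\le4e\,u_0\,\omega(K).$$

As $K$ is arbitrary, $D_n(P\|\Pi)=o(n^\theta)$.

Proposition 4.1, with a fixed $k$ such that $2^{-k}<\delta$, gives (4.1). In the non-arithmetic case, combine (4.1) with (3.1) and let $\delta\to0$. This shows that $n^{1-\theta}\mathrm E\|\hat f_n-f\|^2\to c_P$. Finally,

$$\mathrm E\|\hat f_n-f_n^P\|^2=\mathrm E\|\hat f_n-f\|^2-R_P(n)=o(n^{\theta-1}).\qquad\square$$

**Proof of Theorem 4.3.** Let $a=\theta/4$ and $r\in(\theta,1)$, and choose $b$ with $2^{-b}\le n^{-1/2-a}<2^{1-b}$. Define $f'$ by rounding $f_v$ towards zero to a multiple of $2^{-b}$ if $|v|\le\beta^{-1}\log_2n$, and by $f'_v=0$ otherwise. Then

$$n\,\mathrm E\|f-f'\|^2\le Cn^{r-2a(1-r)}+C .$$

Let $\mathsf h$ be the histogram of $f'$, that is, the list of triples (level, multiplicity, non-zero value). By exchangeability, the law of $f'$ given $\mathsf h$ is uniform on the sequences with this histogram. The prior $\Pi$ dominates $w_{\mathsf h}$ times that uniform law, where

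$$\log(1/w_{\mathsf h})\le C\log n+C\sum_{\text{triples}}\{\log n+\log(1+|\text{value}|)\}.$$

At most $Cn^{2a}\log n$ triples have a value of modulus at most $n^{a-1/2}$. The other triples contribute at most $C(\log n)\,n^{r-2ar}\sum_v|f_v|^{2r}$ to the sum. Apply (A.1) given $\mathsf h$, and use the convexity of relative entropy:

$$D_n(P\|\Pi)\le C(\log n)^2\{n^{2a}+n^{r-2ar}+n^{r-2a(1-r)}\}.$$

For $r$ close to $\theta$, this is $O(n^{\theta-2\epsilon})$ with $\epsilon>0$. Proposition 4.1, with $\varepsilon_n<2^{-k}\le2\varepsilon_n$, gives the first claim.

In the Bernoulli constrained model, put $a_j=2^{-(\alpha+1/2)j}$ and $k_j=\lfloor2^{\eta j}\rfloor$. Then

$$R_P(s)=\sum_ja_j^2\,\varrho_j(sa_j^2),$$

where $\varrho_j(t)$ is the Bayes risk at precision $t$ for the indicator of a uniform subset of size $k_j$ among $2^j$ points. If $\Sigma$ is the posterior covariance matrix, then $\varrho_j'(t)=-\mathrm E\operatorname{tr}\Sigma^2$ (Payaró and Palomar 2009).

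The posterior is a product measure conditioned on its sum. By Newton's inequalities for elementary symmetric polynomials, the off-diagonal entries of $\Sigma$ are non-positive. Its rows sum to zero, so $\sum_w\Sigma_{vw}^2\le2\Sigma_{vv}^2\le\Sigma_{vv}/2$. Hence $\varrho_j'\ge-\varrho_j/2$, and

$$\varrho_j(t')\le e^{(t-t')/2}\varrho_j(t),\qquad0\le t'\le t. \tag{A.11}$$

Apply (A.11) with $t'=0$ at the first level where $na_j^2\le1$. Since $\varrho_j(0)=k_j(1-2^{-j}k_j)$, we get $R_P(n)\ge cn^{\theta-1}$ for some $c>0$.

It remains to compare $R_P((1-3\varepsilon_n)n)$ with $R_P(n)$. By (A.11), the terms with $na_j^2\le100\log n$ increase by a factor of at most $e^{150/\log n}$. At the other levels, we may round each observation to the nearer of $0$ and $a_j$. At precision $n/2$, this errs with probability at most $e^{-na_j^2/16}\le n^{-6}$. As $\sum_j2^ja_j^2<\infty$, these levels contribute $O(n^{-6})$. Hence $R_P((1-3\varepsilon_n)n)\sim R_P(n)$. □

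**Proof of Remark 4.1.** Choose $b$ with $n\le4^b<4n$. Apply Lemma A.3(i) to $x=2^bf$, with $\kappa=\delta_0$, $\lambda=1$ and $L$ empty. Together with (A.1), it gives

$$D_n(\delta_f\|\Pi)\le C\log n+C\sum_{i\ge0}\#\{v:\|S_vf\|>2^{i-b}\}\le C\log n+C_\theta An^\theta .$$

Now use Proposition 4.1 with $P=\delta_f$ and $k=1$. □

## References

Arneodo, A., Bacry, E. and Muzy, J.F. (1998) Random cascades on wavelet dyadic trees. *J. Math. Phys.*, **39**, 4142–4164.

Bacry, E. and Muzy, J.F. (2003) Log-infinitely divisible multifractal processes. *Comm. Math. Phys.*, **236**, 449–475.

Biggins, J.D. (1977) Martingale convergence in the branching random walk. *J. Appl. Probab.*, **14**, 25–37.

Castillo, I. and Ročková, V. (2021) Uncertainty quantification for Bayesian CART. *Ann. Statist.*, **49**, 3482–3509.

Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2001) Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.*, **11**, 192–226.

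Crouse, M.S., Nowak, R.D. and Baraniuk, R.G. (1998) Wavelet-based statistical signal processing using hidden Markov models. *IEEE Trans. Signal Process.*, **46**, 886–902.

Donoho, D.L. and Johnstone, I.M. (1994) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, **99**, 277–303.

Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn. New York: Wiley.

Gamboa, F. and Loubes, J.-M. (2005) Wavelet estimation of a multifractal function. *Bernoulli*, **11**, 221–246.

Gloter, A. and Hoffmann, M. (2010) Nonparametric reconstruction of a multifractal function from noisy data. *Probab. Theory Related Fields*, **146**, 155–187.

Goldie, C.M. (1991) Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.*, **1**, 126–166.

Guo, D., Shamai, S. and Verdú, S. (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, **51**, 1261–1282.

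Jaffard, S. (2000) On lacunary wavelet series. *Ann. Appl. Probab.*, **10**, 313–329.

Jiang, W. and Zhang, C.-H. (2013) A nonparametric empirical Bayes approach to adaptive minimax estimation. *J. Multivariate Anal.*, **122**, 82–95.

Johnstone, I.M. and Silverman, B.W. (2005) Empirical Bayes selection of wavelet thresholds. *Ann. Statist.*, **33**, 1700–1752.

Kahane, J.-P. and Peyrière, J. (1976) Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, **22**, 131–145.

Kekkonen, H., Lassas, M., Saksman, E. and Siltanen, S. (2021) Random tree Besov priors – towards fractal imaging. arXiv:2103.00574.

Liu, Q. and Rouault, A. (1997) On two measures defined on the boundary of a branching tree. In K.B. Athreya and P. Jagers (eds), *Classical and Modern Branching Processes*, pp. 187–201. New York: Springer.

Mandelbrot, B., Fisher, A. and Calvet, L. (1997) A multifractal model of asset returns. Cowles Foundation Discussion Paper 1164.

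Nemirovski, A. (2000) Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. 1738, pp. 85–277. Berlin: Springer.

Nerman, O. (1981) On the convergence of supercritical general (C-M-J) branching processes. *Z. Wahrsch. Verw. Gebiete*, **57**, 365–395.

Payaró, M. and Palomar, D.P. (2009) Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory*, **55**, 3613–3628.

Riedi, R.H., Crouse, M.S., Ribeiro, V.J. and Baraniuk, R.G. (1999) A multifractal wavelet model with application to network traffic. *IEEE Trans. Inform. Theory*, **45**, 992–1018.

Sivaramakrishnan, K. and Weissman, T. (2008) Universal denoising of discrete-time continuous-amplitude signals. *IEEE Trans. Inform. Theory*, **54**, 5632–5660.

Verdú, S. (2010) Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory*, **56**, 3712–3720.

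Wainwright, M.J., Simoncelli, E.P. and Willsky, A.S. (2001) Random cascades on wavelet trees and their use in analyzing and modeling natural images. *Appl. Comput. Harmon. Anal.*, **11**, 89–123.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M.J. (2005) Universal discrete denoising: known channel. *IEEE Trans. Inform. Theory*, **51**, 5–28.

Willems, F.M.J., Shtarkov, Y.M. and Tjalkens, T.J. (1995) The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory*, **41**, 653–664.

Yang, Y. and Barron, A. (1999) Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27**, 1564–1599.

Zhang, C.-H. (2005) General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.*, **33**, 54–100.
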